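# A Direct Convergence Proof for Proximal Point Algorithms in Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Sun and Toh proposed inexact proximal point algorithms for minimizing the nuclear norm under linear equality and second order cone constraints, and deduced their convergence from Rockafellar's theory of maximal monotone operators. We give a short, self-contained proof of their convergence theorem for the primal algorithm. One strong convexity inequality, evaluated at different points, yields global convergence for every feasible problem, asymptotic optimality of the multipliers and, under the original Lipschitz assumption and relative error criterion, the original linear rate. The errors need only be square summable. Under a Slater condition the same proof covers the dual algorithm, and a short supplement covers the primal-dual algorithms with summable errors. We also correct one constant in the original local estimates, which can fail when the proximal parameters are unbounded.

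**Key words.** Nuclear norm minimization, proximal point method, method of multipliers, linear convergence.

**AMS subject classification.** 65K05, 90C22, 90C25.

## 1 Introduction

We work in the matrix space $\Re^{n_1\times n_2}$ with the trace inner product, and write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and operator norms. Product spaces carry the Euclidean norm. Let $\mathcal K^{m_2}$ be the second order cone in $\Re^{m_2}$, and put $\mathcal Q=\{0\}^{m_1}\times\mathcal K^{m_2}$ and $m=m_1+m_2$. The dual cone is $\mathcal Q^*=\Re^{m_1}\times\mathcal K^{m_2}$.

For a linear map $\mathcal A:\Re^{n_1\times n_2}\to\Re^m$ and a vector $b\in\Re^m$, consider the problem

$$f_*:=\min\{\|X\|_*: X\in\mathcal F_P\},\qquad \mathcal F_P:=\{X:\mathcal A(X)\in b+\mathcal Q\},\tag{1}$$

and its dual

$$\sup\{\langle b,y\rangle: y\in\mathcal Q^*,\ \|\mathcal A^*(y)\|_2\le1\}.\tag{2}$$

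The Lagrangian is $l(X,y)=\|X\|_*+\langle y,b-\mathcal A(X)\rangle$ for $y\in\mathcal Q^*$. The essential objectives of (1) and (2) are $f(X)=\sup_{y\in\mathcal Q^*}l(X,y)$ and $g(y)=\inf_X l(X,y)$, with $g=-\infty$ outside $\mathcal Q^*$. Clearly $g(y)\le f(X)$. Some conclusions require the Slater condition

$$\mathcal A_1,\dots,\mathcal A_{m_1}\text{ are linearly independent, and }\ \mathcal A(\widehat X)-b\in\{0\}^{m_1}\times\operatorname{int}\mathcal K^{m_2}\ \text{ for some }\widehat X.\tag{3}$$

Liu, Sun and Toh [8] solve (1) by an inexact proximal point algorithm (PPA) with parameters $0<\lambda_k\uparrow\lambda_\infty\le+\infty$. Our main subject is their global and local convergence theorem for the primal PPA [8, Theorems 3.1 and 3.2]. We also treat its dual and primal-dual counterparts [8, Theorems 3.3–3.8]. Numbers quoted from [8] refer to the version of October 2010.

The proof in [8] has three layers. First, the regularized Lagrangian is differentiated with respect to the proximal center, and this center is varied to bound the distance to the exact proximal point. Next, the convergence theorems of Rockafellar [11] for maximal monotone operators are applied. Finally, the assertions on the multipliers are referred to the proofs of [12, Theorems 4 and 5]. This route remains in use. Andrews, Carpentier and Taylor [1, Proposition 1.3] follow its first layer, and Li, Rockafellar and Sun [6] extend the operator theory to semidefinite proximal terms.

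Closer to our approach are the analyses that telescope a squared distance, as in Correa and Lemaréchal [4]. Liu, Liu and Ma [7] and Xu [13] use this method for complexity bounds of inexact augmented Lagrangian methods, and their estimates already accumulate the sub-problem gaps without square roots. Oikonomidis, Bodard, Laude and Patrinos [9, Lemma 3.2] use an inequality of this type that contains the objective value at the new iterate. In the primal PPA that value can be $+\infty$. For infeasible iterates, [9, Theorem 3.5] turns to the smoothness of the Moreau envelope and obtains optimal accumulation points when the solution set is bounded.

In this paper, we measure the *distance* at the computed iterate and the *objective* at the exact proximal point, within the single inequality (9). The three layers then become substitutions into (9):

- An optimal solution gives global convergence.
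- An arbitrary point gives the global assertions on the multipliers.
- The exact proximal point, together with the first substitution, gives the linear rate.

No operator theory or Moreau-Yosida calculus is needed, and no convergence, minimax or duality theorem is quoted.

The ingredients are classical. Inequality (5) is the usual three-point inequality (see, e.g., [2]), and duality gaps are a standard measure of proximal errors (see, e.g., [10]). The passage to the limit is a quasi-Fejér argument [3]. The proof of Proposition 2.1 adapts a textbook minimax argument [5, Chapter VI] to maximizing sequences. The stopping criteria and the use of the Lipschitz assumption come from [11, 12].

Section 2 studies a single step, and Section 3 proves the convergence theorems. Section 4 explains the one constant of [8] that needs correction, and Section 5 concludes.

## 2 The regularized Lagrangian

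Let $U$ and $V$ be nonempty closed convex subsets of Euclidean spaces. Let $L:U\times V\to\Re$ be continuous, convex in $u$ and concave in $v$. Put $\phi(u)=\sup_{v\in V}L(u,v)$ on $U$ and $\phi=+\infty$ elsewhere, so that $\phi$ is convex and lower semicontinuous. For a center $c$ and a parameter $\lambda>0$, define

$$\Phi(u,v):=L(u,v)+\frac1{2\lambda}\|u-c\|^2,\qquad \theta(v):=\min_{u\in U}\Phi(u,v).\tag{4}$$

We set $\theta=-\infty$ outside $V$ and write $\partial\theta$ for the superdifferential of this concave function.

The function $\Phi(\cdot,v)$ is strongly convex with modulus $1/\lambda$. It is therefore coercive, has a unique minimizer $u(v)$, and satisfies

$$\Phi(u,v)\ge\theta(v)+\frac1{2\lambda}\|u-u(v)\|^2\qquad\forall\,u\in U.\tag{5}$$

Indeed, evaluating it at $(1-t)u(v)+tu$ gives $\theta(v)\le(1-t)\theta(v)+t\Phi(u,v)-\frac{t(1-t)}{2\lambda}\|u-u(v)\|^2$. Now rearrange, divide by $t$ and let $t\downarrow0$.

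**Proposition 2.1.** *If $s:=\sup\theta<\infty$, then $\phi+\frac1{2\lambda}\|\cdot-c\|^2$ has a minimizer $p$, and its minimum value is $s$.*

*Proof.* On $U$ this function equals $\sup_v\Phi(\cdot,v)\ge s$. So it suffices to find $p\in U$ with $\Phi(p,v)\le s$ for all $v\in V$.

Choose $v_j$ with $\theta(v_j)\ge s-j^{-2}$, and let $u_j=u(v_j)$. Fix $v\in V$, and let $v_j'=(1-\frac1j)v_j+\frac1jv$ and $u_j'=u(v_j')$. By concavity,

$$js\ge j\,\Phi(u_j',v_j')\ge(j-1)\Phi(u_j',v_j)+\Phi(u_j',v).$$

Applying (5) to $\Phi(u_j',v_j)$, we get

$$\Phi(u_j',v)+\frac{j-1}{2\lambda}\|u_j'-u_j\|^2\le s+\frac1j.$$

Since $\Phi(\cdot,v)$ is coercive and bounded below, $\{u_j'\}$ is bounded and $u_j'-u_j\to0$. Thus $\{u_j\}$, which does not depend on $v$, is bounded, and each of its accumulation points $p$ satisfies $\Phi(p,v)\le s$. □

**Corollary 2.1.** *Every $w\in\partial\theta(v)$ is a supergradient at $v$ of the function $L(u(v),\cdot)$ on $V$.*

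*Proof.* Subtracting $\langle w,\cdot\rangle$ from $L(u,\cdot)$ does not change the map $u(\cdot)$. So we may assume that $w=0$, that is, $\theta(v)=s$. Then $\Phi(p,v)\le s=\theta(v)$ forces $p=u(v)$. Hence $\Phi(u(v),\cdot)\le s=\Phi(u(v),v)$ on $V$. □

We shall use two choices of $L$.

**Example 2.1. (The primal step)** *Take $U=\Re^{n_1\times n_2}$, $V=\mathcal Q^*$ and $L=l$. Then $\phi=f$, and completing the square gives $u(y)=\mathcal P_\lambda[c+\lambda\mathcal A^*(y)]$, where $\mathcal P_\lambda$ is the proximal mapping of $\lambda\|\cdot\|_*$.*

**Example 2.2. (The dual step)** *Take $U=\mathcal Q^*$, $V=\Re^{n_1\times n_2}$ and $L(y,X)=-l(X,y)$. Then $\phi=-g$ and $u(X)=\Pi_{\mathcal Q^*}[c+\lambda(b-\mathcal A(X))]$, where $\Pi_{\mathcal Q^*}$ is the metric projection.*

In both examples, $t\mapsto\Phi(tu(v),v)$ is a quadratic on $t\ge0$ that is minimized at $t=1$. Therefore

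$$\theta(v)=L(0,v)+\frac1{2\lambda}\big(\|c\|^2-\|u(v)\|^2\big).\tag{6}$$

These are the inner objectives of [8], with the sign reversed in the dual case.

## 3 Convergence in the three forms

Let $\Phi_k$ and $\theta_k$ be given by (4) with $(c,\lambda)=(u^k,\lambda_k)$. From an arbitrary point $u^0$, consider an infinite run of the following scheme.

> **The generic PPA.** For $k=0,1,\dots$:
>
> **Step 1.** Choose an approximate maximizer $v^{k+1}\in V$ of $\theta_k$.
>
> **Step 2.** Let $u^{k+1}$ be the minimizer of $\Phi_k(\cdot,v^{k+1})$ on $U$.

We measure the error in Step 1 by

$$\gamma_k:=\big[2\lambda_k\big(\sup\theta_k-\theta_k(v^{k+1})\big)\big]^{1/2},$$

and consider the criteria

$$\textstyle\sum_k\gamma_k^2<\infty,\tag{7a}$$

$$\gamma_k\le\delta_k\|u^{k+1}-u^k\|,\qquad 0\le\delta_k\to0,\tag{7b}$$

$$\operatorname{dist}(0,\partial\theta_k(v^{k+1}))\le\delta_k'\|u^{k+1}-u^k\|,\qquad0\le\delta_k'\to0.\tag{7c}$$

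The criteria (44)–(45) and (56)–(57) of [8] are the same, with the stronger requirements $\sum\gamma_k<\infty$ and $\sum\delta_k<\infty$.

Let $\mathcal T_L(u,v)=\partial_uL(u,v)\times\partial_v(-L)(u,v)$, where subgradients are taken relative to $U$ and $V$. The zeros of $\mathcal T_L$ are the saddle points of $L$. In Examples 2.1 and 2.2 this is the same mapping $\mathcal T_l$, up to the order of the variables.

As in [11], the inverse of a set-valued mapping $\mathcal T$ is *Lipschitz continuous at the origin with modulus $a$* if $\mathcal T$ has exactly one zero $\bar z$, and $\|z-\bar z\|\le a\|w\|$ whenever $w\in\mathcal T(z)$ and $\|w\|$ is below a fixed positive threshold. The rates will be expressed by

$$\eta_k(a):=\frac{a(a^2+\lambda_k^2)^{-1/2}+\delta_k}{1-\delta_k},\qquad \eta_k'(a):=a\big(\lambda_k^{-2}+(\delta_k')^2\big)^{1/2}.\tag{8}$$

Their limits are $a(a^2+\lambda_\infty^2)^{-1/2}<1$ and $a/\lambda_\infty$, respectively.

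**Proposition 3.1.** *Suppose that $\phi$ attains a finite minimum $\phi_*$ and that (7a) holds.*

*(1). The sequence $\{u^k\}$ converges to a minimizer $\bar u$ of $\phi$.*

*(2). There are numbers $0\le\tau_k\to0$ such that $L(u,v^{k+1})\ge\phi_*-\tau_k(1+\|u\|)$ for all $u\in U$.*

*(3). If (7b) holds and $(\partial\phi)^{-1}$ is Lipschitz continuous at the origin with modulus $a$, then $\|u^{k+1}-\bar u\|\le\eta_k(a)\|u^k-\bar u\|$ for all large $k$.*

*(4). If (7c) holds and $\mathcal T_L^{-1}$ is Lipschitz continuous at the origin with modulus $a$, then $\|v^{k+1}-\bar v\|\le\eta_k'(a)\|u^{k+1}-u^k\|$ for all large $k$, where $\bar v$ is the second component of the saddle point.*

*Proof.* Since $\phi$ is finite somewhere, $\sup\theta_k<\infty$. Proposition 2.1 gives the exact proximal point $p^k$, with $\sup\theta_k=\phi(p^k)+\|p^k-u^k\|^2/(2\lambda_k)$. Hence (5) at $v=v^{k+1}$, multiplied by $2\lambda_k$, reads

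$$\boxed{\ \|u-u^{k+1}\|^2+\|p^k-u^k\|^2+2\lambda_k\big[\phi(p^k)-L(u,v^{k+1})\big]\le\|u-u^k\|^2+\gamma_k^2\quad\forall\,u\in U.\ }\tag{9}$$

(1). Substitute any minimizer $\bar u$ into (9). As $L(\bar u,\cdot)\le\phi_*$, we obtain

$$\|u^{k+1}-\bar u\|^2+\|p^k-u^k\|^2+2\lambda_k[\phi(p^k)-\phi_*]\le\|u^k-\bar u\|^2+\gamma_k^2.\tag{10}$$

Summing over $k$ and using $\lambda_k\ge\lambda_0$, we see that $\{u^k\}$ is bounded, $p^k-u^k\to0$ and $\phi(p^k)\to\phi_*$. By lower semicontinuity, every accumulation point of $\{u^k\}$ minimizes $\phi$. Take one of them as $\bar u$. By (10), the sequence $\|u^k-\bar u\|^2+\sum_{i\ge k}\gamma_i^2$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to\bar u$.

(2). For arbitrary $u\in U$, (9) and $\phi(p^k)\ge\phi_*$ give

$$2\lambda_k[\phi_*-L(u,v^{k+1})]\le\gamma_k^2+\langle u^{k+1}-u^k,\,2u-u^k-u^{k+1}\rangle.$$

The claim follows because $\gamma_k\to0$, $\lambda_k\ge\lambda_0$ and $\{u^k\}$ converges.

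(3). Substituting $u=p^k$ into (9) gives $\|u^{k+1}-p^k\|\le\gamma_k$. Write

$$r=\|u^{k+1}-\bar u\|,\qquad R=\|u^k-\bar u\|,\qquad d=\|p^k-u^k\|.$$

By the optimality of $p^k$, the vector $(u^k-p^k)/\lambda_k$ lies in $\partial\phi(p^k)$, and by the proof of (1) it tends to zero. So, for large $k$,

$$r-\gamma_k\le\|p^k-\bar u\|\le ad/\lambda_k.$$

If $r\ge\gamma_k$, this estimate and (10) give

$$(a^2+\lambda_k^2)(r-\gamma_k)^2\le a^2(r^2-\gamma_k^2)+a^2d^2\le a^2R^2.$$

Thus in every case $r\le a(a^2+\lambda_k^2)^{-1/2}R+\gamma_k$. Insert $\gamma_k\le\delta_k(r+R)$ and solve for $r$.

(4). Let $w^k$ be the element of least norm in $\partial\theta_k(v^{k+1})$. By Step 2 and Corollary 2.1,

$$\big((u^k-u^{k+1})/\lambda_k,\,-w^k\big)\in\mathcal T_L(u^{k+1},v^{k+1}).$$

This vector has norm at most $(\lambda_k^{-2}+(\delta_k')^2)^{1/2}\|u^{k+1}-u^k\|$, which tends to zero. The Lipschitz assumption now gives the claim. □

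### 3.1 The primal form

The primal PPA of [8] is the generic PPA for Example 2.1. Thus $(u^k,v^k)=(X^k,y^k)$ and

$$X^{k+1}=\mathcal P_{\lambda_k}[X^k+\lambda_k\mathcal A^*(y^{k+1})].$$

**Theorem 3.1. (Global Convergence)** *Suppose that $\mathcal F_P\ne\emptyset$ and that the primal PPA satisfies (7a). Then $\{X^k\}$ converges to a solution $\overline X$ of (1). The optimal value of (2) is $f_*$, and $\{y^k\}\subset\mathcal Q^*$ is asymptotically optimal for (2):*

$$\limsup_{k\to\infty}\|\mathcal A^*(y^k)\|_2\le1,\qquad\langle b,y^k\rangle\to f_*.\tag{11}$$

*If (3) holds, then $\{y^k\}$ is bounded and all its accumulation points solve (2).*

*Proof.* The nuclear norm is coercive, so (1) has a solution. Parts (1) and (2) of Proposition 3.1 give $X^k\to\overline X$ and

$$\|X\|_*+\langle y^{k+1},b-\mathcal A(X)\rangle\ge f_*-\tau_k(1+\|X\|)\qquad\forall\,X.\tag{12}$$

Put $X=tE$, where $E$ is a rank one matrix of norm one, divide by $t$ and let $t\to\infty$. Maximizing over $E$ yields $\|\mathcal A^*(y^{k+1})\|_2\le1+\tau_k$. Taking $X=0$ in (12) and then using the feasibility of $\overline X$, we get

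$$f_*-\tau_k\le\langle b,y^{k+1}\rangle\le\langle\mathcal A^*(y^{k+1}),\overline X\rangle\le(1+\tau_k)f_*.$$

This proves (11). Since $y^{k+1}/(1+\tau_k)$ is feasible for (2) and $g\le f_*$, the value of (2) is $f_*$.

Assume (3). If $\{y^k\}$ were unbounded, then along a subsequence $\|y^{k+1}\|\to\infty$ and $y^{k+1}/\|y^{k+1}\|$ would tend to a unit vector $w\in\mathcal Q^*$. Dividing (12) by $\|y^{k+1}\|$ gives $\langle w,b-\mathcal A(X)\rangle\ge0$ for all $X$, and hence $\mathcal A^*(w)=0$. The choice $X=\widehat X$ shows that the $\mathcal K^{m_2}$ component of $w$ vanishes. Linear independence then gives $w=0$, a contradiction.

Finally, by (12), each accumulation point $\overline y$ satisfies $g(\overline y)\ge f_*$ and so solves (2). □

**Theorem 3.2. (Local Convergence)** *In the setting of Theorem 3.1, suppose that (7b) holds and that $(\partial f)^{-1}$ is Lipschitz continuous at the origin with modulus $a_f$. Then $\overline X$ is the only solution of (1), and for all large $k$,*

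$$\|X^{k+1}-\overline X\|\le\eta_k(a_f)\|X^k-\overline X\|.$$

*If also (7c) holds and $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin with modulus $a_l$, then (2) has exactly one solution $\overline y$, and for all large $k$,*

$$\|y^{k+1}-\overline y\|\le\eta_k'(a_l)\|X^{k+1}-X^k\|.$$

*Proof.* Problems (1) and (2) have the same value, so their pairs of solutions are exactly the saddle points of $l$. Apply parts (3) and (4) of Proposition 3.1. □

**Remark 3.1.** *Property (11) spells out the term "asymptotically minimizing", which [8] takes from [12]. It cannot be replaced by $g(y^k)\to f_*$, because $g(y^k)=-\infty$ for all $k\ge1$ in Example 4.1 below. The last sentence of [8, Theorem 3.1] names the primal problem where the dual is meant.*

### 3.2 The dual form

The dual PPA of [8] is the generic PPA for Example 2.2. Thus $(u^k,v^k)=(y^k,X^k)$ and

$$y^{k+1}=\Pi_{\mathcal Q^*}[y^k+\lambda_k(b-\mathcal A(X^{k+1}))].$$

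Under (3), Theorem 3.1 applied to any primal run with $\gamma_k\le2^{-k}$ shows that $g$ attains the maximum value $f_*$. In particular, $l$ has a saddle point.

**Theorem 3.3. (Global Convergence)** *Suppose that (3) holds and that the dual PPA satisfies (7a). Then $\{y^k\}$ converges to a solution $\overline y$ of (2). The sequence $\{X^k\}$ is bounded, and all its accumulation points solve (1).*

*Proof.* Parts (1) and (2) of Proposition 3.1 give the first claim and the bound $l(X^{k+1},y)\le f_*+\tau_k(1+\|y\|)$ for all $y\in\mathcal Q^*$. The choice $y=0$ bounds $\{X^k\}$. Passing to the limit for each $y$ gives $f\le f_*$ at every accumulation point. □

**Theorem 3.4. (Local Convergence)** *In the setting of Theorem 3.3, suppose that (7b) holds and that $(\partial(-g))^{-1}$ is Lipschitz continuous at the origin with modulus $a_g$. Then $\overline y$ is the only solution of (2), and for all large $k$,*

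$$\|y^{k+1}-\overline y\|\le\eta_k(a_g)\|y^k-\overline y\|.$$

*If also (7c) holds and $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin with modulus $a_l$, then (1) has exactly one solution $\overline X$, and for all large $k$,*

$$\|X^{k+1}-\overline X\|\le\eta_k'(a_l)\|y^{k+1}-y^k\|.$$

*Proof.* Apply parts (3) and (4) of Proposition 3.1, as in Theorem 3.2. □

### 3.3 The primal-dual form

The two primal-dual PPAs of [8] arise from Examples 2.1 and 2.2 when $L$ is replaced, in step $k$, by $L-\|v-v^k\|^2/(2\lambda_k)$. In this subsection, $\Phi_k$, $\theta_k$ and $\gamma_k$ refer to the modified function, and $z=(u,v)$. Now $\theta_k$ is upper semicontinuous and strongly concave with modulus $1/\lambda_k$. We use the criteria

$$\textstyle\sum_k\gamma_k<\infty,\tag{13a}$$

$$\gamma_k\le\delta_k\|z^{k+1}-z^k\|,\qquad0\le\delta_k\to0.\tag{13b}$$

The tests of [8] impose these bounds on quantities that dominate $\gamma_k$:

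- Version I uses $\lambda_k\operatorname{dist}(0,\partial\theta_k(v^{k+1}))$. For $w\in\partial\theta_k(v^{k+1})$, strong concavity gives $\sup\theta_k-\theta_k(v^{k+1})\le\lambda_k\|w\|^2/2$, that is, $\gamma_k\le\lambda_k\|w\|$.
- Version II uses $\sqrt2\,\gamma_k$ with $\sup\theta_k$ replaced by its upper bound $\sup_v\Phi_k(u^{k+1},v)$. Here we read the norm in [8, (68b)] as squared, as the proof there requires.

**Theorem 3.5. (Global Convergence)** *Suppose that (3) holds and that either primal-dual PPA satisfies (13a). Then $(X^k,y^k)$ converges to a pair $(\overline X,\overline y)$ of solutions of (1) and (2).*

*Proof.* Let $\hat v^k$ maximize $\theta_k$, with value $s_k$, and let $\hat u^k$ be the point given by Proposition 2.1. Then $\hat z^k=(\hat u^k,\hat v^k)$ is a saddle point of $\Phi_k$. Applying (5) in each variable, we have for all $z\in U\times V$

$$\Phi_k(\hat u^k,v)+\frac{\|v-\hat v^k\|^2}{2\lambda_k}\le s_k\le\Phi_k(u,\hat v^k)-\frac{\|u-\hat u^k\|^2}{2\lambda_k}.\tag{14}$$

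The left inequality at $v=v^{k+1}$, combined with (5) for $\Phi_k(\hat u^k,v^{k+1})$, gives

$$\|z^{k+1}-\hat z^k\|\le\gamma_k.\tag{15}$$

Comparing the two ends of (14) gives

$$\|z-\hat z^k\|^2+\|\hat z^k-z^k\|^2\le\|z-z^k\|^2+2\lambda_k[L(u,\hat v^k)-L(\hat u^k,v)].\tag{16}$$

From here we argue as in [11]. Let $\bar z$ be any saddle point of $L$, and put $R_k=\|z^k-\bar z\|$. At $z=\bar z$ the bracket in (16) is nonpositive, so

$$R_{k+1}-\gamma_k\le\|\hat z^k-\bar z\|\le R_k.$$

By (13a), $R_k$ converges and $\|\hat z^k-\bar z\|$ has the same limit. Hence $\hat z^k-z^k\to0$ by (16).

Let $(u^\infty,v^\infty)$ be an accumulation point of $\{z^k\}$. Dividing (16) by $\lambda_k$ and passing to the limit gives $L(u,v^\infty)\ge L(u^\infty,v)$ on $U\times V$. So this point is a saddle point. Taking it as $\bar z$, we get $R_k\to0$. □

**Theorem 3.6. (Local Convergence)** *In the setting of Theorem 3.5, suppose that (13b) holds and that $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin with modulus $a_l$. Then the solutions of (1) and (2) are unique, and for all large $k$,*

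$$\|(X^{k+1},y^{k+1})-(\overline X,\overline y)\|\le\eta_k(a_l)\|(X^k,y^k)-(\overline X,\overline y)\|.$$

*Proof.* The saddle point $\bar z$ is unique by assumption. The vector $(z^k-\hat z^k)/\lambda_k$ lies in $\mathcal T_L(\hat z^k)$ and tends to zero. Thus $\lambda_k\|\hat z^k-\bar z\|\le a_l\|\hat z^k-z^k\|$ for large $k$, and (16) at $\bar z$ gives $\|\hat z^k-\bar z\|\le a_l(a_l^2+\lambda_k^2)^{-1/2}R_k$. By (15) and (13b),

$$R_{k+1}\le a_l(a_l^2+\lambda_k^2)^{-1/2}R_k+\delta_k(R_{k+1}+R_k),$$

which is the claim. □

## 4 Scaling of the residual criterion

Our factor $\eta_k$ is exactly that of [8]. In place of $\eta_k'(a_l)$, [8, Theorems 3.2 and 3.4] state the constant $a_l(1+\delta_k')/\lambda_k$, which has the same limit. There are three cases.

1. If $\lambda_\infty<\infty$, then $(\lambda_k^2-1)\delta_k'\le2$ for large $k$. This implies $\eta_k'(a_l)\le a_l(1+\delta_k')/\lambda_k$, so the stated constant follows.
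2. If the tolerance in (7c) is $\delta_k'/\lambda_k$, as in [12], then our constant is $a_l(1+(\delta_k')^2)^{1/2}/\lambda_k$. The stated constant follows for every $\lambda_\infty$.
3. If $\lambda_\infty=\infty$ and the tolerance is unscaled, as printed in [8], then the stated constant can fail.

The following examples establish the third case. In both, $(n_1,n_2)=(2,1)$ and $m_2=0$, so the nuclear norm is the Euclidean norm on $\Re^2$. Put

$$\lambda_k=8^k,\qquad t_0=1,\qquad t_{k+1}=-4^{-k}t_k,\qquad\Delta_k=|t_{k+1}-t_k|\in[\,|t_k|,2|t_k|\,].$$

**Example 4.1. (The primal form)** Let $\mathcal A=I$ and $b=(1,0)$, so that $\overline X=\overline y=b$. The points

$$X^k=(1,t_k),\qquad y^{k+1}=\frac{X^{k+1}}{\|X^{k+1}\|}+\frac{X^{k+1}-X^k}{\lambda_k}$$

satisfy Step 2. Here $p^k=b$, so (6) and Corollary 2.1 give

$$\gamma_k^2=2\lambda_k\big(1-\|X^{k+1}\|^{-1}\big)+t_{k+1}^2,\qquad\partial\theta_k(y^{k+1})=\{b-X^{k+1}\}.$$

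The mapping $(\partial f)^{-1}$ is constant. Near the origin, $\mathcal T_l^{-1}(Y,\zeta)$ is the smooth function given by $X=b+\zeta$ and $y=X/\|X\|-Y$.

**Example 4.2. (The dual form)** Let $\mathcal A(X)=X_1$ and $b=1$, so that $\overline X=(1,0)$ and $\overline y=1$. The points

$$y^k=1+t_k,\qquad X^{k+1}=\Big(1+\frac{t_k-t_{k+1}}{\lambda_k},\ t_{k+1}\Big)$$

satisfy Step 2, and $X_1^{k+1}\ge3/4$. Here $p^k=1$, and

$$\gamma_k^2=2\lambda_k\big(\|X^{k+1}\|-X_1^{k+1}\big)+t_{k+1}^2,\qquad\partial\theta_k(X^{k+1})=\Big\{(y^{k+1},0)-\frac{X^{k+1}}{\|X^{k+1}\|}\Big\}.$$

Near the origin, $(\partial(-g))^{-1}$ is constant, and $\mathcal T_l^{-1}(Y,\zeta)$ is the smooth function given by

$$X_1=1+\zeta,\qquad X_2=X_1Y_2(1-Y_2^2)^{-1/2},\qquad y=(1-Y_2^2)^{1/2}-Y_1.$$

In both examples $\|u^{k+1}-u^k\|=\Delta_k\le2$, and

$$\gamma_k=O(\lambda_k^{1/2}|t_{k+1}|)=O(2^{-k/2}\Delta_k),\qquad \operatorname{dist}(0,\partial\theta_k(v^{k+1}))=O(4^{-k}\Delta_k).$$

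So all the hypotheses printed in [8] hold. However, the second coordinate of $v^{k+1}$ shows that

$$\|v^{k+1}-\bar v\|\ge|t_{k+1}|/\sqrt2\ge4^{-k}\Delta_k/3,$$

whereas the stated constant would give $O(8^{-k}\Delta_k)$.

## 5 Conclusions and discussions

The global convergence and the linear rates of the primal and dual PPAs all follow from inequality (9). Because (9) compares the computed iterate directly with a solution, the error enters only through $\gamma_k^2$, and square summability suffices.

For the primal-dual forms the simplification is more modest. The single estimate (15) replaces [8, Propositions 3.2 and 3.3], but the limiting argument is still Rockafellar's and still uses summable errors.

Proposition 3.1 uses no property of the nuclear norm. It applies to any continuous convex-concave function on closed convex sets in finite dimensions, provided that $\phi$ attains a finite minimum.
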